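\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Err}{\mathrm{Err}}

\title{A Short Convergence Proof for\\ R\'enyi Differentially Private Stochastic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lee showed that ssADMM, their R\'enyi differentially private version of the alternating direction method of multipliers, has expected error $O(1/\sqrt t)$ after $t$ iterations. We give a short, self-contained proof with the same constants. It compares the value of each of the two subproblems at its minimizer with its value at the optimum. One squared norm appears on opposite sides of the two comparisons, so they chain and telescope. No variational inequality, test multiplier or separate analysis of the dual step is needed. The original proof also assumes that the iterates stay in a bounded set, which fails for the unprojected algorithm with Gaussian noise. By squaring our one-step inequality, we remove this assumption for $L_1$ and nuclear norm regularized problems whose loss is bounded below.
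\end{abstract}

\section{Introduction}

Training a sparse model on sensitive records $D=(d_1,\dots,d_n)$ calls for a private solver for
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ F(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f(x,d_i),
\end{equation}
where $f(\cdot,d_i)$ is a convex loss and $h$ is a convex regularizer, typically $\lambda\|\cdot\|_1$. Chen and Lee~\cite{chen} proposed one such solver, ssADMM. It runs the stochastic alternating direction method of multipliers (ADMM) of Ouyang et al.~\cite{ouyang} on mini-batch gradients perturbed by Gaussian noise.

The privacy theorems of~\cite{chen} follow from sensitivity bounds and known accounting rules~\cite{mironov,wbk}. Our subject is its convergence theorem \cite[Theorem~2]{chen}: step sizes of order $1/\sqrt k$ give expected error $O(1/\sqrt t)$. As in the appendix of~\cite{chen}, the error is the objective gap plus a multiple of the constraint violation, both evaluated at averaged iterates.

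Our proof starts by completing the square in the $z$-subproblem. Its minimum value then contains the squared norm of the \emph{next} dual variable, so the dual step is already accounted for. Its value at the optimum is a single square, and this square is exactly what the $x$-subproblem controls.

This paper makes two contributions.
\begin{itemize}
\item We prove the bound of~\cite{chen}, for every convex regularizer and with the same constants, from these two comparisons of function values (Theorem~\ref{thm:main}).
\item The proof in~\cite{chen} uses a finite diameter for the domain, although the algorithm there never projects. We show that the rate holds for that algorithm too (Theorem~\ref{thm:free}). This is an addition, and the proof of Theorem~\ref{thm:main} does not use it.
\end{itemize}
Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:alg} contains the algorithm, the theorems and the short proof. Section~\ref{sec:concl} concludes, and the appendix treats the unprojected case.

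\section{Related Work}\label{sec:related}

Chen and Lee import their one-step estimate from Ouyang et al.~\cite{ouyang}, who work with variational inequalities in the manner of He and Yuan~\cite{heyuan}. That estimate is assembled from the first-order conditions of both subproblems, a three-point relation, a four-point identity for the cross term between the blocks, and an identity for the dual step against a free test multiplier. The rate then follows by averaging a monotone primal--dual operator and maximizing over a ball of test multipliers.

Several works shorten the analysis of ADMM. The closest to ours is that of Wang and Banerjee~\cite{wb}. Their Lemma~2 is the deterministic counterpart of our inequality~\eqref{eq:step}, with the same potential $W_k$, and they also treat online and stochastic updates. They prove the lemma by extracting subgradients from both subproblems and applying the four-point identity and a dual-step identity. Feasibility is then a second argument, which uses an optimal multiplier. Sabach and Teboulle~\cite{st} isolate an inequality for the primal update and combine it with a test multiplier. Lu and Yang~\cite{luyang} give a unified proof for deterministic methods in saddle-point form. Malitsky~\cite{malitsky} analyzes the primal--dual hybrid gradient method in purely primal terms, using the fact that the multiplier is a sum of residuals. We use that fact too; it is also noted in~\cite{wb}.

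Our other ingredients are classical as well. Lemma~\ref{lem:growth} is the usual growth property of a proximal step~\cite{ct}, and the summation over decreasing step sizes is that of Zinkevich~\cite{zinkevich}. The quantity $V_k$ below is, up to scaling, the squared norm of the Douglas--Rachford variable~\cite{eb}. The appendix is a drift argument of Foster--Lyapunov type~\cite{mt}. The simplification consists in placing $V_k$ between $W_k$ and $W_{k+1}$, so that each half of an iteration is one application of Lemma~\ref{lem:growth}. The cross term and the dual-step identity then never arise, and the leftover term $W_t$ gives feasibility.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularized Empirical Risk Minimization}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\X\subseteq\R^p$ is closed and convex, and $x^*$ is a solution of~\eqref{eq:problem}. As in~\cite{chen}, we assume the following.
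\begin{itemize}
\item \textbf{Convexity.} The functions $f(\cdot,d_i)$ and $h$ from $\R^p$ to $\R$ are convex.
\item \textbf{Bounded gradient.} Each $f(\cdot,d_i)$ is differentiable, with $\|\nabla f(x,d_i)\|\le C$ for $x\in\X$.
\end{itemize}

\subsection{Growth at a Minimizer}

\begin{lemma}\label{lem:growth}
Let $w$ minimize $\varphi$ over a convex set containing $0$, and let $q$ be a quadratic form such that $\varphi-q$ is convex. Then $\varphi(w)+q(w)\le\varphi(0)$.
\end{lemma}

\begin{proof}
For $0<s<1$, minimality and the convexity of $\varphi-q$ give
\[
\varphi(w)\le\varphi(sw)\le s\varphi(w)+(1-s)\varphi(0)-s(1-s)q(w).
\]
Subtract $s\varphi(w)$, divide by $1-s$, and let $s\to1$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{The subsampling algorithm and its convergence}

Algorithm~\ref{alg} is ssADMM, with the square completed in the $z$-step. For $\X=\R^p$ and $h=\lambda\|\cdot\|_1$, its two minimizations are the closed-form updates of~\cite{chen}. Every iterate is a data-independent function of the noisy gradients, so the privacy accounting for those gradients also covers averages of iterates.

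\begin{algorithm}[ht]
\caption{ssADMM~\cite{chen}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\rho>0$, batch size $m$, noise level $\sigma$, step sizes $\eta_k$, points $x^0\in\X$ and $z^0,y^0\in\R^p$.
\For{$k=0,1,\dots,t-1$}
\State Draw a uniform batch $B_k$ of size $m$ and $\gamma_k\sim\mathcal N(0,\sigma^2I_p)$, all draws being independent.
\State $g_k\gets\frac1m\sum_{d_i\in B_k}\nabla f(x^k,d_i)+\gamma_k$
\State $x^{k+1}\gets\argmin_{x\in\X}\ \langle g_k+y^k,x\rangle+\frac\rho2\|x-z^k\|^2+\frac1{2\eta_k}\|x-x^k\|^2$ \Comment{$x$-step}
\State $z^{k+1}\gets\argmin_{z}\ h(z)+\frac1{2\rho}\|y^k+\rho(x^{k+1}-z)\|^2$ \Comment{$z$-step}
\State $y^{k+1}\gets y^k+\rho(x^{k+1}-z^{k+1})$ \Comment{dual step}
\EndFor
\end{algorithmic}
\end{algorithm}

Write $\E_k$ for expectation given the draws before iteration $k$. The noise is centered and independent of the batch, so
\begin{equation}\label{eq:oracle}
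\E_k g_k=\nabla f(x^k),\qquad \E_k\|g_k\|^2\le G^2:=C^2+p\sigma^2 .
\end{equation}
The iterates are Lipschitz functions of the $g_k$, and hence have finite moments of all orders. Following~\cite{ouyang}, put
\[
\hat x_t=\frac1t\sum_{k=0}^{t-1}x^k,\qquad \bar x_t=\frac1t\sum_{k=1}^{t}x^k,\qquad \bar z_t=\frac1t\sum_{k=1}^{t}z^k,
\]
\[
\Err_t(\beta)=f(\hat x_t)+h(\bar z_t)-F(x^*)+\beta\|\bar x_t-\bar z_t\| .
\]

\begin{theorem}\label{thm:main}
Let $\eta_k=c/\sqrt{k+1}$ with $c>0$, and let $t\ge1$. Suppose that $\X$ has diameter $d_\X<\infty$, or merely that $\E\|x^k-x^*\|^2\le d_\X^2$ for $k<t$. Then for every $\beta\ge0$,
\[
\E\,\Err_t(\beta)\le\Big(\frac{d_\X^2}{2c}+cG^2\Big)\frac1{\sqrt t}+\frac{\rho\|z^0-x^*\|^2}{2t}+\frac{(\beta+\|y^0\|)^2}{2\rho t}.
\]
In particular, for $c=d_\X/(\sqrt2\,G)$ and $y^0=0$,
\begin{equation}\label{eq:source}
\E\,\Err_t(\beta)\le\frac{d_\X\sqrt{2(C^2+p\sigma^2)}}{\sqrt t}+\frac{\rho\|z^0-x^*\|^2}{2t}+\frac{\beta^2}{2\rho t}.
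\end{equation}
\end{theorem}

\begin{proof}
Translate the primal variables and subtract constants so that $x^*=0$ and $f(0)=h(0)=0$. Let
\[
W_k=\frac\rho2\|z^k\|^2+\frac1{2\rho}\|y^k\|^2,\qquad V_k=\frac1{2\rho}\|y^k+\rho x^{k+1}\|^2 .
\]
Lemma~\ref{lem:growth} for the $z$-step, with $q=\frac\rho2\|\cdot\|^2$, reads
\begin{equation}\label{eq:z}
h(z^{k+1})+W_{k+1}\le V_k .
\end{equation}
Apply it to the $x$-step with $q=(\frac\rho2+\frac1{2\eta_k})\|\cdot\|^2$, drop the term $\frac\rho2\|x^{k+1}-z^k\|^2$, and add $\frac1{2\rho}\|y^k\|^2$ to both sides:
\begin{equation}\label{eq:x}
\langle g_k,x^{k+1}\rangle+\frac{\|x^{k+1}-x^k\|^2}{2\eta_k}+V_k\le W_k+\frac{\|x^k\|^2-\|x^{k+1}\|^2}{2\eta_k}.
\end{equation}
The first two terms sum to at least $\langle g_k,x^k\rangle-\frac{\eta_k}2\|g_k\|^2$, because $\|x^{k+1}-x^k+\eta_kg_k\|^2\ge0$. Chaining \eqref{eq:z} and \eqref{eq:x} therefore gives
\begin{equation}\label{eq:step}
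\langle g_k,x^k\rangle+h(z^{k+1})+W_{k+1}\le W_k+\frac{\|x^k\|^2-\|x^{k+1}\|^2}{2\eta_k}+\frac{\eta_k}2\|g_k\|^2 .
\end{equation}
By \eqref{eq:oracle} and convexity, $\E_k\langle g_k,x^k\rangle\ge f(x^k)$. Take expectations, sum over $k<t$, and use Jensen's inequality and $\sum_{k<t}\eta_k\le2c\sqrt t$:
\begin{equation}\label{eq:sum}
\E\big[t f(\hat x_t)+t\,h(\bar z_t)+W_t\big]\le W_0+\sum_{k=0}^{t-1}\frac{\sqrt{k+1}-\sqrt k}{2c}\,\E\|x^k\|^2+cG^2\sqrt t .
\end{equation}
The sum on the right is at most $d_\X^2\sqrt t/(2c)$. Finally, the dual steps add up to $y^t-y^0=\rho t(\bar x_t-\bar z_t)$, so
\begin{equation}\label{eq:feas}
t\beta\|\bar x_t-\bar z_t\|\le\frac{\beta\|y^t\|+\beta\|y^0\|}{\rho}\le W_t+\frac{\beta^2+2\beta\|y^0\|}{2\rho}.
\end{equation}
Insert this in \eqref{eq:sum} and divide by $t$.
\end{proof}

\subsection{Comparison with the original statement}

Inequality~\eqref{eq:source} is the final bound in the appendix of~\cite{chen}, whose derivation also takes $y^0=0$. We have indexed the step sizes so that the first one is finite. Two further points of notation need comment.

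\paragraph{The initial distance.}
The middle term is written $\rho d_{y^*}^2/(2t)$ in~\cite{chen}. There $d_{y^*}$ is defined as $\|y^0-y^*\|$ but is substituted for $\|z^0-x^*\|$; in~\cite{ouyang} the letter $y$ denotes the second primal block. The primal distance is the correct one. For example, take $f(x)=\sqrt{1+x^2}$, $h(x)=|x|$, $\X=[-1,1]$, $x^0=z^0=1$ and $y^0=y^*=0$. Each primal iterate tends to $1$ as $\rho\to\infty$, so the error does not decay uniformly in $\rho\ge1$, as it would under the dual reading.

\paragraph{The averages.}
The averages printed in~\cite{chen} are $\frac1t\sum_{k=1}^{t-1}x^k$ and $\frac1t\sum_{k=1}^{t-1}z^k$, whose weights do not sum to one. From the start $x^0=z^0=0$ they equal $\hat x_t$ and $\hat z_t:=\frac1t\sum_{k=0}^{t-1}z^k$. Theorem~\ref{thm:main} holds unchanged with $(\hat x_t,\hat z_t)$ in place of $(\bar x_t,\bar z_t)$ whenever $x^0=z^0$ minimizes $h$, as the zero start does for a norm. Indeed, in the normalization of the proof, replace the last instance $k=t-1$ of~\eqref{eq:step} by
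\[
f(x^{t-1})+h(z^0)\le C\|x^{t-1}\|\le\frac{\|x^{t-1}\|^2}{2\eta_{t-1}}+\frac{\eta_{t-1}}2G^2 .
\]
Since $y^{t-1}-y^0=\rho t(\hat x_t-\hat z_t)$, both \eqref{eq:sum} and \eqref{eq:feas} then hold for these averages, with $W_{t-1}$ in place of $W_t$.

\paragraph{General constraints.}
The proof does not owe its brevity to the special constraint $x=z$. For a constraint $Ax+Bz=b$, translate an optimal pair to $(0,0)$, so that $b=0$, and set
\[
W_k=\frac\rho2\|Bz^k\|^2+\frac1{2\rho}\|y^k\|^2,\qquad V_k=\frac1{2\rho}\|y^k+\rho Ax^{k+1}\|^2 .
\]
Lemma~\ref{lem:growth}, with $q(z)=\frac\rho2\|Bz\|^2$ and $q(x)=\frac\rho2\|Ax\|^2+\frac1{2\eta_k}\|x\|^2$, again gives \eqref{eq:z} and~\eqref{eq:x}. The rest is the same, with residual $A\bar x_t+B\bar z_t$, and it only needs $\E_kg_k$ to be a subgradient. This recovers the general expectation bound of \cite[Theorem~1(i)]{ouyang}.

\subsection{The algorithm without projection}

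The closed-form updates of~\cite{chen} correspond to $\X=\R^p$. When $\sigma>0$, already $x^1$ has unbounded support, so no bounded set contains the iterates. The rate nevertheless holds, with no logarithmic loss.

\begin{theorem}\label{thm:free}
Let $\X=\R^p$, let $h$ be Lipschitz, and suppose that $F(x)\to\infty$ as $\|x\|\to\infty$. Let $\eta_k=c/\sqrt{k+1}$ with $c>0$. Then, from any starting point and for any $\beta\ge0$, there is a constant $K$ such that for all $t\ge1$,
\[
\E\,\Err_t(\beta)\le K/\sqrt t\qquad\text{and}\qquad \E F(\hat x_t)-F(x^*)\le K/\sqrt t .
\]
\end{theorem}

The proof is in Appendix~\ref{app}. The constant depends on the problem instance, the parameters and the starting point. The hypotheses on $h$ and $F$ hold whenever $h$ is a positive multiple of a norm and the loss is bounded below. This includes both models studied in~\cite{chen}, namely $L_1$ regularized logistic regression and huberized SVM.

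\section{Conclusions}\label{sec:concl}

The convergence theorem for ssADMM follows from the two comparisons \eqref{eq:z} and \eqref{eq:x}, together with the summation familiar from stochastic gradient descent. The resulting one-step inequality also controls the iterates when there is no projection. As in the analysis of Chen and Lee, the guarantees concern averaged iterates; we make no claim about the last iterate.

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app}

Normalize as in the proof of Theorem~\ref{thm:main} and put $r_k=\|x^k\|$. Inequalities \eqref{eq:step}--\eqref{eq:feas} did not use $d_\X$. For the first claim it is therefore enough to show that the sum in \eqref{eq:sum} is $O(\sqrt t)$. Below, $K$ denotes a positive deterministic constant that does not depend on $k$ or $t$ and may change at each occurrence.

Choose $R>0$ with $F\ge1$ on the sphere $\|x\|=R$. Since $F$ is convex and $F\ge F(0)=0$, we have $F(x)\ge\|x\|/R-1$ for all $x$.

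The $z$-step gives $y^{k+1}\in\partial h(z^{k+1})$. As $h$ is Lipschitz, $\|y^k\|\le K$, and the dual step then gives $\|x^k-z^k\|\le K$. The $x$-step is
\[
x^{k+1}-x^k=-\frac{g_k+y^k+\rho(x^k-z^k)}{\rho+1/\eta_k}.
\]
Hence
\begin{equation}\label{eq:close}
|h(z^{k+1})-h(x^k)|\le K\|z^{k+1}-x^k\|\le K(1+\|g_k\|).
\end{equation}

Let $Q_k=r_k^2+2\eta_kW_k$, so that $r_k^2\le Q_k\le K(1+r_k^2)$. Multiplying \eqref{eq:step} by $2\eta_k$ and using $\eta_{k+1}\le\eta_k$, we obtain
\begin{equation}\label{eq:Q}
0\le Q_{k+1}\le Q_k+\eta_k\Delta_k,\qquad \Delta_k:=\eta_k\|g_k\|^2-2\langle g_k,x^k\rangle-2h(z^{k+1}).
\end{equation}
The noise is Gaussian, so $\E_k\|g_k\|^4\le K$. Together with \eqref{eq:oracle}, \eqref{eq:close} and $|h(x^k)|\le Kr_k$, this gives
\[
\E_k\Delta_k\le K-2F(x^k)\le K-2r_k/R,\qquad \E_k\Delta_k^2\le K(1+r_k^2).
\]
Now square \eqref{eq:Q}. Using the two bounds on $Q_k$ and $\eta_k\le c$,
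\[
\E_kQ_{k+1}^2\le Q_k^2+\eta_k\big(K(1+r_k^2)-4r_k^3/R\big)\le Q_k^2+\eta_k(K-r_k^2).
\]
The last step holds because a cubic with negative leading coefficient is bounded above on $[0,\infty)$. Taking expectations and summing,
\begin{equation}\label{eq:moment}
\E Q_t^2+\sum_{k=0}^{t-1}\eta_k\,\E r_k^2\le Q_0^2+K\sum_{k=0}^{t-1}\eta_k\le K\sqrt t .
\end{equation}
Since $\sqrt{k+1}-\sqrt k\le\eta_k/c$, the sum in \eqref{eq:sum} is $O(\sqrt t)$, which proves the first claim.

For the second claim, let $L$ be a Lipschitz constant of $h$. From $\bar x_t-\hat x_t=(x^t-x^0)/t$ we get
\[
F(\hat x_t)-F(x^*)\le\Err_t(L)+L(r_t+r_0)/t .
\]
By \eqref{eq:moment}, $\E r_t\le(\E Q_t^2)^{1/4}\le Kt^{1/8}$. The first claim with $\beta=L$ now completes the proof. \qed

\end{document}
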